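# Stale Sharpness-aware Perturbations Have Their Own Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

SOMA makes Muon sharpness-aware with one gradient per step. It perturbs the weights along the orthogonalized difference between the previous gradient and the momentum, a residual meant to be pure gradient noise. But that gradient was itself evaluated at a perturbed point, so each perturbation feeds into the next. We ask what this loop computes.

We answer this for smooth losses whose Hessian has low effective rank, under isotropic noise of size $\sigma$. For Gaussian noise, the mean perturbation is at almost every iteration an approximate second-order maximizer of the *nonlinear* inner problem, with a regularizer determined by the noise. As a result, SOMA with radius $\rho$ has an edge of stability at curvature about $\sigma/\rho$, which survives as the learning rate tends to zero. Below the edge the residual is noise. Above it, the perturbation becomes far more adversarial than that of the two-gradient method it imitates. We find the exact threshold, and show that a heavy-tailed noise scale enters it only through its geometric mean. On a convex valley, SOMA provably settles at the edge while the two-gradient method becomes arbitrarily sharp.

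## 1 Introduction

Consider minimizing a loss $f(W)$ over $W\in\mathbb R^{m\times n}$ from noisy gradients. Sharpness-aware minimization (SAM) [2] evaluates each gradient at $W+\rho P$, where $P$ approximately solves an inner problem. In the spectral geometry of Muon [4, 9], this problem is
$$\max_{\|P\|_{\rm op}\le1} f(W+\rho P).$$
SAM linearizes the inner problem, at the price of a second gradient. Friendly SAM [3] also subtracts a moving average from that gradient, so that the perturbation follows the noise alone.

Geetika et al. [1] combine the friendly rule with Muon and call the result FP-SOMA. Their main algorithm, SOMA, saves the second gradient by reusing the previous perturbed gradient. Their convergence theorem uses only the size of the perturbation. Their Lemma 1 bounds the bias of the stale gradient by $L(\rho+\eta)$, for smoothness $L$ and learning rate $\eta$, and they read this as saying that the two methods behave alike.

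This bias, however, contains the Hessian applied to the previous perturbation. It is orthogonalized, becomes part of the next perturbation, and meets the Hessian again. A one-step bound cannot tell whether it dies out. We therefore ask:

> Is SOMA's recycled residual really noise? If not, what is it?

In this paper we answer both questions for SOMA's own recursion, with moving weights and momentum.

1. **What the loop computes** (Theorem 1). The mean perturbation approximately satisfies first- and second-order optimality conditions for a regularized inner problem in which $f$ is *not* linearized. No eigengap or proximity to a minimizer is needed.
2. **When the residual is noise** (Theorems 2 and 3). It cannot remain noise at curvatures above an explicit $\Lambda\asymp\sigma/\rho$. The value of $\Lambda$ is optimal and involves neither the learning rate nor the momentum.
3. **What this does to training** (Corollary 2 and Theorem 4). Above $\Lambda$, SOMA probes curvature of order $\lambda_{\max}(\nabla^2f)$, whereas FP-SOMA probes $\operatorname{tr}(\nabla^2 f)/n$. On a tilted valley, SOMA drives the curvature to $\Lambda$ and stops there.

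## 2 Related Work

**Recycled perturbations.** Reuse of the previous perturbed gradient appears in S²-SAM [6] and among the variants considered by Xie et al. [5]. Momentum is used instead in [7, 8]. The guarantees in [1, 8] concern stationarity of $f$ or the linearized inner problem. To our knowledge, neither an optimality result for the nonlinear inner problem nor a curvature threshold was known for a recycled perturbation.

**Edges of stability.** Gradient descent equilibrates near curvature $2/\eta$ [10], through the self-stabilization mechanism of Damian et al. [11]. The example in Section 6 is modelled on theirs. Stochastic versions of the edge are studied in [14, 15]. For SAM, Long and Bartlett [12] derive the threshold $\frac{\|g\|}{2\rho}\big(\sqrt{1+8\rho/(\eta\|g\|)}-1\big)$ at gradient $g$, and Deng and Pang [13] bound stable minima by a multiple of $(\rho\eta^2)^{-1/3}$. These thresholds diverge as $\eta\to0$ with the other quantities fixed, while ours is proved in that limit. The sharpness-reducing drifts in [16, 17] are a different effect, which has no threshold.

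**Tools.** SOMA's loop resembles the noisy power method [18] and the generalized power method [19]. Here, however, the noise is as large as the signal and the objective moves. We use the known equivalence of noise and regularization [21], the ascent inequality of the concave–convex procedure [20], and the "improve or localize" and coupling ideas of Jin et al. [22]. The derivative of the Gaussian-smoothed polar map at zero appears in Xie [23].

## 3 Problem Formulation

**Notation and setup.** We assume $n\ge\max\{2m,16\}$. For matrices, $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the Frobenius, operator and nuclear norms. The Hessian $\mathcal H(W)$ is a linear map on $\mathbb R^{m\times n}$, and for such maps $\|\cdot\|$ is the norm induced by the Frobenius norm. We write $\operatorname{Ortho}(Y)$ for the exact polar factor of $Y$.

For momentum $\beta\in(0,1)$, put $a=1-\beta$. The moving average of a sequence $y$ is
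$$\widehat y_t=\beta\widehat y_{t-1}+ay_t,\qquad \widehat y_0=0.$$
A gradient query at iteration $t$ returns $\nabla f(\cdot)+\xi_t$. The history up to iteration $t$ is $\mathcal F_t$.

**The regularizer induced by noise.** Let $Z$ have independent $\mathcal N(0,1/n)$ entries, and define
$$\psi(X)=\mathbb E\|X+Z\|_*,\qquad \Omega=-\psi^*,\qquad \tau=\frac{m}{\mathbb E\|Z\|_*},\qquad \kappa=\sqrt{\frac n{n-m-1}},$$
where $\psi^*$ is the convex conjugate. Lemma 1 shows that, for $\|Q\|_{\rm op}\le 1$,
$$1\le\tau\le\sqrt{1+\tfrac{m+1}n},\qquad \tfrac{n-m}{n+1}\operatorname{tr}(I-QQ^\top)^{1/2}\le\Omega(Q)\le\operatorname{tr}(I-QQ^\top)^{1/2}.\tag{1}$$
Thus $\Omega$ is a concave reward for staying near the centre of the spectral ball.

## 4 Algorithm

**SOMA.** For $\gamma\in[0,1]$ and $N_0=0$, the algorithm of [1], with its momentum scaled by $a$, is
$$\begin{aligned}
\overline G_t&=\nabla f(W_{t-1}+\rho P_t)+\xi_t, & N_t&=\beta N_{t-1}+a\overline G_t,\\
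W_t&=W_{t-1}-\eta\operatorname{Ortho}(N_t), & P_{t+1}&=\operatorname{Ortho}(\overline G_t-\gamma N_t).
\end{aligned}$$
Any $\mathcal F_1$-measurable $P_1$ with $\|P_1\|_{\rm op}\le1$ is allowed. Put $\gamma'=\gamma\beta/(1-\gamma a)\in[0,1]$. By scale invariance,
$$P_{t+1}=\operatorname{Ortho}(X_t+\xi_t),\qquad X_t:=\nabla f(W_{t-1}+\rho P_t)-\gamma'N_{t-1}.\tag{2}$$
We call $X_t$ the **echo**. For $t\ge2$, it is the part of the residual that is known before $\xi_t$ is drawn. The residual is pure noise exactly when the echo vanishes, and $\gamma=1$ is the choice that aims at this.

**FP-SOMA.** The fresh variant has the same outer update. It uses $P_t=\operatorname{Ortho}(G_t-\gamma\widehat G_t)$, where $G_t=\nabla f(W_{t-1})+\xi_t$. Hence $P_t=\operatorname{Ortho}(X_t+\xi_t)$, with echo $X_t=\nabla f(W_{t-1})-\gamma'\widehat G_{t-1}$.

## 5 Stability Analysis

**Definition 1** (Long-run average). $\operatorname{av}[y_t]=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb Ey_t$. The *frequency* of a sequence of events is the long-run average of their indicators.

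**Assumption 1** (Smoothness and effective rank). The loss is $C^3$. There are $\lambda>0$ and $1\le k\le n$ such that, for all $W$ and all $\|V\|\le1$, both $\mathcal H(W)$ and $\rho\, D\mathcal H(W)[V]$ have norm at most $\lambda$ and trace norm at most $k\lambda$. We put $\delta=k/n$.

**Assumption 2** (Isotropic, possibly heavy-tailed noise). We have $\xi_t=\sigma s_tZ_t$. The $Z_t$ are copies of $Z$, the $s_t$ are copies of a scale $s\ge1$, and all are independent. Moreover, $\mathbb Es^p<\infty$ for some $p\in(1,2]$.

**Assumption 3** (Schedule). The parameters $\eta$ and $a$ depend on the horizon $T$, with $a\to0$, $\eta/a\to0$ and $aT\to\infty$. The radius $\rho$ is fixed.

*Note:* The schedule of [1, Theorem 1] for Lipschitz gradients has $a\asymp T^{-p/(3p-2)}$ and $\eta\asymp\sqrt{a/T}$, so it satisfies Assumption 3.

These assumptions hold throughout, and $\epsilon\in(0,1)$ is arbitrary. Unless stated otherwise, $C,c>0$ depend only on $\rho\lambda/\sigma$ and the law of $s$. In particular, they do not depend on $m$, $n$ or $k$.

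**Theorem 1** (The stale perturbation solves a nonlinear inner problem). *Let $s\equiv1$. Suppose that $\rho\mathcal H\succeq-\frac\sigma2I$ on every ball $\{W_{t-1}+\rho Q:\|Q\|_{\rm op}\le1\}$ that SOMA can visit. Define*
$$\Phi_t(Q)=\frac{f(W_{t-1}+\rho Q)-f(W_{t-1})-\gamma'\rho\langle N_{t-1},Q\rangle}{\rho\sigma}+\Omega(Q).$$
*Let $Q_t=\nabla\psi(X_t/\sigma)$, which equals $\mathbb E[P_{t+1}\mid\mathcal F_{t-1}]$ for $t\ge2$. Then:*

*(a) $\operatorname{av}\|\nabla f(W_t+\rho P_{t+1})-\nabla f(W_t+\rho Q_t)\|^2\le C\sigma^2\delta$.*

*(b) $\operatorname{av}\|\nabla\Phi_t(Q_t)\|^2\le C\delta$.*

*(c) $\nabla^2\Phi_t(Q_t)\preceq\epsilon\,(-\nabla^2\Omega(Q_t))$, except on iterations of frequency at most $C\delta(\log n/\epsilon)^4$.*

**Remark 1.** By (a), the gradient cannot distinguish the perturbation from its mean. By (b) and (c), that mean is an approximate second-order maximizer of $\Phi_t$ once $k\ll n/\log^4n$. In contrast, FP-SOMA's mean perturbation maximizes $\langle X_t,Q\rangle/\sigma+\Omega(Q)$ for its own echo, which contains no curvature.

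We define the **edge** by
$$\boxed{\ \Lambda=\tau\,e^{\mathbb E\log s}\,\frac\sigma\rho\ }$$

**Corollary 1.** *In the setting of Theorem 1, outside the exceptional iterations,*
$$\lambda_{\max}(\mathcal H(W_{t-1}))\le(1+\epsilon)\Lambda+C\|X_t\|/\rho.$$

The next result allows heavy tails and drops the extra condition on negative curvature.

**Theorem 2** (Above the edge, the residual is not noise). *Let $K=\epsilon^{-2}\log n$. For SOMA with any $\gamma\in[0,1]$, the frequency of iterations with $\|\mathcal H(W_{t-1})\|\ge(1+\epsilon)\Lambda$ is at most*
$$C\Big(K^2\,\frac{\operatorname{av}\|X_t\|}\sigma+K^4\delta\Big).$$
*Moreover, $\operatorname{av}\|X_t\|\le2\operatorname{av}\|\nabla f(W_{t-1}+\rho P_t)\|$.*

Thus SOMA cannot make its queried gradients small while remaining at points sharper than $\Lambda$, however small its learning rate is.

**Theorem 3** (When the residual is noise). *Let $\gamma=1$.*

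*(a) Put $\vartheta_t=\kappa(\mathbb Es^{-2})^{1/2}\frac\rho\sigma\max_{\|Q\|_{\rm op}\le1}\|\mathcal H(W_{t-1}+\rho Q)\|$. Then SOMA satisfies*
$$\operatorname{av}\big[\|X_t\|\,\mathbf 1\{\vartheta_t\le1-\epsilon\}\big]\le C\sigma\sqrt\delta/\epsilon.$$

*(b) Let $f(W)=\frac12w^\top Hw$, where $w^\top$ is the first row of $W$ and $H\succeq0$. If $\|H\|<\Lambda$, then SOMA satisfies $\operatorname{av}\|X_t\|\le C\sigma\delta^c$. Here $C$ and $c$ also depend on $\|H\|/\Lambda$.*

*(c) FP-SOMA satisfies $\operatorname{av}\|X_t\|=0$ at every curvature.*

**Remark 2.** Part (c) is the moving-average estimate behind Friendly SAM [3], included for comparison. The other two parts show that the edge is sharp.

1. By (b), $\Lambda$ cannot be replaced in Theorem 2 by any smaller multiple of itself. This holds for every admissible aspect ratio and every law of $s$.
2. For Gaussian noise, the threshold in (a) is $\Lambda/(\kappa\tau)$, and $\kappa\tau\to1$ when $m=o(n)$. The transition is then sharp for *every* quadratic of low effective rank.
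3. If $\Pr(s>z)=z^{-q}$ for $z\ge1$, with $q>1$, then $\Lambda=\tau e^{1/q}\sigma/\rho$. Such tails move the edge by a factor less than $e$, even when the variance is infinite.

**Corollary 2** (Stale is more adversarial than fresh). *Let $f$ be a convex quadratic with $\lambda=\lambda_{\max}(\mathcal H)\ge(1+2\epsilon)\Lambda$. Let $s\equiv1$, $\gamma=1$ and $\delta\le c(\epsilon/\log n)^4$. Then*
$$\operatorname{av}\langle P_t,\mathcal HP_t\rangle\ \begin{cases}\ge c\epsilon^2\lambda&\text{for SOMA},\\ =\operatorname{tr}\mathcal H/n\le\delta\lambda&\text{for FP-SOMA}.\end{cases}$$

## 6 A Synthetic Valley

We now show that the edge can determine where training ends.

**Setup.** Take $m=2$, $\rho=\sigma=\gamma=1$ and $s\equiv1$, so that $\Lambda\to1$ as $n\to\infty$. With $x=W_{11}$ and $u=W_{22}$, let
$$f(W)=\frac{Ax^2}{2u}+\alpha u\qquad\text{on the box } |x|\le A,\quad 1\le u\le2A.$$
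Extend $f$ by a fixed smooth cutoff in $(x,u)$ that equals one near the box and has compact support in $\{u>0\}$. On the box, $f$ is convex. The curvature across the valley is $A/u$, and the tilt $\alpha u$ pushes towards its sharp end.

Start at $x=0$ and $u=\frac23A+2$, with $\eta T=\frac23A$ and $a=T^{-1/2}$. For large $A$, the initial curvature is about $3/2$. The step budget allows any final curvature between about $3/4$ and $A/2$.

**Theorem 4** (SOMA settles at the edge). *Let $A\ge20/\epsilon$, $0<\alpha\le\alpha_0(A,\epsilon)$ and $n\ge n_0(A,\epsilon,\alpha)$. For all large $T$, each of the following holds with probability at least $1-\epsilon$:*
$$\Big|\frac A{u_T}-1\Big|\le\epsilon\quad\text{for SOMA},\qquad\qquad \frac A{u_T}\ge\frac A2-\epsilon\quad\text{for FP-SOMA}.$$

## 7 Conclusion

Recycling the perturbed gradient makes SOMA an iterative solver for the nonlinear inner problem. This solver is inactive at low curvature and switches on at $\Lambda$, which gives SOMA an edge of stability that its fresh counterpart lacks.

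Our results assume exact orthogonalization, additive isotropic noise and low effective rank, and they take $T\to\infty$ at fixed dimension. Heavy tails enter through a common scale. Square matrices, entrywise heavy tails and noise aligned with the Hessian remain open.

# Supplementary Material

Replacing $f(W)$ by $f(\rho W)/(\rho\sigma)$ and $\eta$ by $\eta/\rho$, we assume **$\rho=\sigma=1$**. We abbreviate $\operatorname{Ortho}$ to $\mathsf O$. Constants in $O(\cdot)$ may depend on everything except $t$ and $T$. A sequence $y_t$ is *negligible* if $\operatorname{av}\|y_t\|=0$. The first two iterations do not affect any average, and we ignore them.

## A The Smoothed Polar Map

**Lemma 1.** *Let $\varsigma(Y)$ be the least singular value of $Y$. The bounds (1) hold, and so do the following, with universal constants.*

*(i) At full-rank $Y$, we have $\|D\mathsf O\|\le C/\varsigma$ and $\|D^2\mathsf O[U,V]\|\le C\|U\|_{\rm op}\|V\|/\varsigma^2$. Moreover, $\sup_X\mathbb E\,\varsigma(X+Z)^{-4}\le C$.*

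*(ii) The function $\psi$ is smooth, and $\nabla\psi(X)=\mathbb E\,\mathsf O(X+Z)$. Its Hessian is $C$-Lipschitz and satisfies $0\prec\nabla^2\psi\preceq\kappa I$. Also, $\nabla\psi(0)=0$ and $\nabla^2\psi(0)=I/\tau$.*

*(iii) If $X$ is supported on the first row, then $\nabla\psi(X)=c_XX$ with $0\le c_X\le1/\tau$.*

*Proof.* (i) Fix a smooth odd function $\varphi$ equal to $1$ on $[1/2,\infty)$. For $Y'$ near $Y$, the matrix $\mathsf O(Y')$ is the upper right block of $\varphi(B/\varsigma(Y))$, where $B=\begin{pmatrix}0&Y'\\Y'^\top&0\end{pmatrix}$. Since $\varphi'\in C_c^\infty$, we can write
$$\varphi(z)=\int\frac{e^{i\omega z}-1}{i\omega}\chi(\omega)\,d\omega$$
with $\chi$ a Schwartz function. Duhamel's formula bounds the first two derivatives of $B\mapsto e^{i\omega B}$ by $|\omega|\|V\|$ and $\omega^2\|U\|_{\rm op}\|V\|$. Integrating gives both derivative bounds.

For the moment bound we follow the device of [24]. Let $Y=X+Z$, let $Y^+$ be its pseudoinverse, and let $v\in\mathbb R^m$ be a unit vector. After a rotation, $v=e_1$. Then $\|Y^+v\|^{-1}$ is the distance from the first row of $Y$ to the span of the others. Given those rows, this distance is $n^{-1/2}$ times a noncentral $\chi_d$ variable with $d=n-m+1$, which stochastically dominates the central one. With $q=n/4\ge4$, it follows that
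$$\mathbb E\|Y^+v\|^2\le\kappa^2,\qquad \mathbb E\|Y^+v\|^q\le\Big(\frac n{d-q}\Big)^{q/2}\le2^q.\tag{3}$$
Take an independent $g\sim\mathcal N(0,I_m)$. If $v_*$ is the least left singular vector of $Y$, then $\|Y^+g\|\ge|\langle g,v_*\rangle|/\varsigma$. Hence
$$c\sqrt q\,(\mathbb E\varsigma^{-q})^{1/q}\le(\mathbb E\|Y^+g\|^q)^{1/q}\le2(\mathbb E\|g\|^q)^{1/q}\le C\sqrt{m+q}.$$
This proves (i).

The rank-deficient matrices have codimension $d\ge2$, so almost every translate of a segment avoids them. Together with (i), this puts $\mathsf O(X+\cdot)$ in the Gaussian Sobolev space $W^{2,2}$ and justifies all differentiations under expectations below.

(ii) The function $\psi$ is a Gaussian convolution, and $\nabla\|Y\|_*=\mathsf O(Y)$ at full rank. This gives smoothness and the gradient formula, and (i) gives the Lipschitz bound. For $V\ne0$, the distributional derivative $\partial_V^2\|\cdot\|_*$ is a nonzero positive measure, so $\nabla^2\psi\succ0$.

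With $S=(YY^\top)^{1/2}$, we have
$$\|Y+V\|_*\le\tfrac12\operatorname{tr}[S^{-1}(Y+V)(Y+V)^\top]+\tfrac12\operatorname{tr}S,$$
with equality at $V=0$. Thus $\langle V,D\mathsf O(Y)V\rangle\le\operatorname{tr}(V^\top S^{-1}V)$. By (3), $\mathbb ES^{-1}\preceq\kappa I$, which gives the upper bound.

Invariance under signed permutations of rows and columns forces $\nabla\psi(0)=0$ and makes $\nabla^2\psi(0)$ scalar. Gaussian integration by parts gives $\operatorname{tr}\nabla^2\psi(0)=n\,\mathbb E\|Z\|_*$, so the scalar is $1/\tau$.

(iii) By symmetry, $\nabla\psi(X)$ is a multiple of $X$. Let $y^\top$ be the first row of $X+Z$, and let $B$ be the $n\times n$ Gram matrix of the other rows. Then $\|X+Z\|_*=\operatorname{tr}(yy^\top+B)^{1/2}$. Since $B$ is rotationally invariant in law, the expectation over $B$ is a concave nondecreasing function of $\|y\|^2$.

Now $n\|y\|^2$ has law $\chi^2_{n+2\Pi}$, with $\Pi$ Poisson of mean $n\|X\|^2/2$. Indexed by $\|X\|^2$, this is a process with stationary, independent, nonnegative increments. Hence $\psi(X)=\phi(\|X\|^2)$ with $\phi$ concave and nondecreasing. Therefore $0\le c_X=2\phi'(\|X\|^2)\le2\phi'(0)=1/\tau$.

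*Proof of (1).* For an $m\times n'$ block $Z'$ of $Z$, the average second and fourth moments of the singular values are $n'/n$ and $n'(n'+m+1)/n^2$. Hölder's inequality gives
$$\frac{n'}{\sqrt{n(n'+m+1)}}\le\frac{\mathbb E\|Z'\|_*}m\le1.$$
Taking $n'=n$ bounds $\tau$.

Next take $n'=n-m$, and rotate $X$ to $[X_0,0]$ with $X_0$ square. Put $c_0=\mathbb E\|Z'\|_*/m\ge\frac{n-m}{n+1}$. Jensen's inequality gives
$$\operatorname{tr}(XX^\top+I)^{1/2}\ge\psi(X)\ge\mathbb E\big\|[X_0,(Z'Z'^\top)^{1/2}]\big\|_*\ge\operatorname{tr}(XX^\top+c_0^2I)^{1/2}.$$
The conjugate of the last function is $-c_0\operatorname{tr}(I-QQ^\top)^{1/2}$, and similarly for the first. Taking conjugates finishes the proof. ∎

## B The Frozen Loop

Fix $W$, and define
$$\Gamma(Y)=\nabla f(W+\mathsf O(Y)),\qquad\Gamma_0(X)=\nabla f(W+\nabla\psi(X)),$$
$$J(X)=D\Gamma_0(X)=\mathcal H(W+\nabla\psi(X))\,\nabla^2\psi(X).$$
By Assumption 1 and Lemma 1, $J$ is $C$-Lipschitz.

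**Lemma 2** (Self-averaging). *For all $X$ and $V$,*
$$\mathbb E\|\Gamma(X+Z)-\Gamma_0(X)\|^2\le C\delta,\qquad \mathbb E\|D\Gamma(X+Z)V-J(X)V\|\le C\delta^{1/4}\|V\|.$$

*Proof.* We use two standard facts. The first is the Gaussian covariance identity [25]. For $F_1,F_2$ in $W^{1,2}$,
$$\operatorname{Cov}(F_1(Z),F_2(Z))=\frac1n\int_0^1\mathbb E\langle\nabla F_1(Z),\nabla F_2(Z^{(r)})\rangle\,dr,$$
where $Z^{(r)}=rZ+\sqrt{1-r^2}Z'$ and $Z'$ is an independent copy of $Z$. It implies the Poincaré inequality $\mathbb E\|F-\mathbb EF\|^2\le\frac1n\mathbb E\|DF\|_{\rm HS}^2$. The second is Landau's inequality: if $\|e\|\le A$ everywhere and $De$ is $B$-Lipschitz, then $\|De\|\le2\sqrt{AB}$.

**Fluctuations.** Put $\overline\Gamma(X)=\mathbb E\Gamma(X+Z)$. By symmetry of third derivatives,
$$D\Gamma=\mathcal H\,D\mathsf O,\qquad D^2\Gamma[V,\cdot]=D\mathcal H[D\mathsf O\,V]\,D\mathsf O+\mathcal H\,D^2\mathsf O[V,\cdot].$$
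The operators in Assumption 1 have Hilbert–Schmidt norm at most $\sqrt k\lambda$. The two displayed maps therefore have Hilbert–Schmidt norms at most $C\sqrt k/\varsigma$ and $C\sqrt k\|V\|/\varsigma^2$. The Poincaré inequality and Lemma 1(i) give
$$\mathbb E\|\Gamma(X+Z)-\overline\Gamma(X)\|^2\le C\delta,\qquad\mathbb E\|D\Gamma(X+Z)V-D\overline\Gamma(X)V\|^2\le C\delta\|V\|^2.$$
The operator norm of $D^2\Gamma[V,\cdot]$ is at most $C\|V\|/\varsigma^2$, so $D\overline\Gamma$ is $C$-Lipschitz.

**Means.** Let $F(Z)=\mathsf O(X+Z)-\nabla\psi(X)$, which is centred. For any matrix $w$ and $v\in[0,1]$, the covariance identity gives
$$\Big|\frac d{dv}\mathbb Ef(w+vF)\Big|=\frac vn\Big|\int_0^1\mathbb E\operatorname{tr}\big[\mathcal H(w+vF)\,DF(Z)\,DF(Z^{(r)})^*\big]dr\Big|\le C\delta.$$
Here we used the bound on the trace norm. So $e(w)=\mathbb Ef(w+F)-f(w)$ satisfies $|e|\le C\delta$, and its gradient is $2\lambda$-Lipschitz. Landau's inequality at $w=W+\nabla\psi(X)$ gives $\|\overline\Gamma(X)-\Gamma_0(X)\|\le C\sqrt\delta$ for every $X$. A second application, to $\overline\Gamma-\Gamma_0$, gives $\|D\overline\Gamma-J\|\le C\delta^{1/4}$. Combining these bounds with those on the fluctuations proves the lemma. ∎

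**Lemma 3** (Escape). *There is $c_1>0$, depending only on $\lambda$, with the following property. Fix matrices $B,U_0,X^\circ$ and numbers $s_1,\dots,s_K\ge1$, and let*
$$U_{j+1}=\big(\Gamma(U_j+Z_j)-B\big)/s_{j+1}.\tag{4}$$
*Let $\mu$ be the spectral radius of $J(X^\circ)$. If $K\delta^{1/4}\le c_1$ and $\prod_{j=1}^K(\mu/s_j)\ge\sqrt n$, then*
$$\Pr\Big(\max_{0\le j\le K}\|U_j-X^\circ\|>c_1/K\Big)\ge\tfrac14.$$

*Proof.* Put $r=c_1/K$. We may assume $\|U_0-X^\circ\|\le r$. Write $J=J(X^\circ)=\mathcal H\Psi$ with $\Psi=\nabla^2\psi(X^\circ)$. Then $J$ is similar to the symmetric operator $S=\Psi^{1/2}\mathcal H\Psi^{1/2}$, so it has a unit eigenvector $v$ with eigenvalue $\pm\mu$. Also $\mu\ge1$ and $J^j=\mathcal H\Psi^{1/2}S^{j-1}\Psi^{1/2}$, so $\|J^j\|\le C\mu^j$.

Run a second copy $U'_j$ from $U_0'=U_0+v/\sqrt n$, with the same noise. Since $n^{-1/2}\le\delta^{1/4}\le r$, it starts within $2r$ of $X^\circ$. Let $\mathcal E_j$ be the event that both copies lie within $r$ of $X^\circ$ at times $1,\dots,j$.

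The difference $D_j=U_j'-U_j$ satisfies $D_{j+1}=(JD_j+e_j)/s_{j+1}$, where
$$e_j=\int_0^1\big[D\Gamma(U_j+zD_j+Z_j)-J\big]D_j\,dz.$$
On $\mathcal E_j$, Lemma 2 and the Lipschitz bound on $J(\cdot)$ show that the conditional mean of $\|e_j\|$ is at most $Cr\|D_j\|$.

Let $\pi_j=n^{-1/2}\prod_{i=1}^j(\mu/s_i)$. Define
$$R_0=v,\qquad R_{j+1}=\frac J\mu R_j+\frac{e_j\mathbf 1_{\mathcal E_j}}{\mu\pi_j}.$$
Then $D_j=\pi_jR_j$ on $\mathcal E_j$. The numbers $y_j=\mathbb E\|R_j-(J/\mu)^jv\|$ satisfy $y_j\le Cr\sum_{i<j}(1+y_i)$. Hence $y_K\le e^{Cc_1}-1\le1/20$ for small $c_1$, and $\Pr(\|R_K\|<1/2)\le1/10$.

On $\mathcal E_K$ we have $\|R_K\|\le2r/\pi_K<1/2$, because $\pi_K\ge1$. So $\Pr(\mathcal E_K)\le1/10$.

Finally, $(U_j')_{j\ge1}$ is obtained from $(U_j)_{j\ge1}$ by shifting $Z_0$ by one standard deviation in one direction. Their laws therefore differ by at most $0.4$ in total variation. If $p_0$ is the probability in the statement, then $0.9\le p_0+(p_0+0.4)$. ∎

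## C The Slow Variables

Put $h_t=\nabla f(W_{t-1})$ and $b_t=\nabla f(W_{t-1}+P_t)-h_t$. Then $\|b_t\|\le\lambda\sqrt m$ and $N_t=\widehat h_t+\widehat b_t+\widehat\xi_t$.

**Lemma 4.**

*(i) For both algorithms, $\widehat\xi_t$, $h_t-\widehat h_{t-1}$ and $h_t-\widehat h_t$ are negligible. Also, $N_t-N_{t-1}=O(a)$ in $L^1$, and in $L^2$ if $s\equiv1$.*

*(ii) For SOMA, let $U_j^{(t)}$ follow (4) with $W=W_{t-1}$, $B=\gamma'N_{t-1}$, $U_0=X_t/s_t$, scales $s_{t+j}$ and noise $Z_{t+j}$. For each fixed $j$, the sequence $U_j^{(t)}-X_{t+j}/s_{t+j}$ is negligible.*

*(iii) Every uniformly bounded sequence $y_t$ satisfies*
$$\operatorname{av}\|y_t-\widehat y_{t-1}\|^2\le\operatorname{av}\|y_t\|^2,\qquad \operatorname{av}\|\widehat y_{t-1}\|^2\le\operatorname{av}\langle y_t,\widehat y_{t-1}\rangle.$$

*Proof.* (i) Conditioning on the scales and using $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^p}$, we get
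$$\mathbb E\|\widehat\xi_t\|\le\sqrt m\,\mathbb E\Big(\sum_ja^2\beta^{2(t-j)}s_j^2\Big)^{1/2}\le\sqrt m\,(a^{p-1}\mathbb Es^p)^{1/p}\to0.$$
Since $\|h_{t+1}-h_t\|\le\lambda\sqrt m\,\eta$, induction gives
$$\|h_t-\widehat h_{t-1}\|\le\beta^{t-1}\|h_1\|+\lambda\sqrt m\,\eta/a.$$
This is bounded and negligible by Assumption 3. The remaining claims follow from $h_t-\widehat h_t=\beta(h_t-\widehat h_{t-1})$ and $N_t-N_{t-1}=a(\overline G_t-N_{t-1})$.

(ii) By (2),
$$X_{t+j+1}=\nabla f\big(W_{t+j}+\mathsf O(X_{t+j}/s_{t+j}+Z_{t+j})\big)-\gamma'N_{t+j}.$$
Lemma 1(i) gives
$$\mathbb E\|\mathsf O(X+Z)-\mathsf O(X'+Z)\|\le C\|X-X'\|.\tag{5}$$
So the $L^1$ errors $\varepsilon_j$ satisfy $\varepsilon_0=0$ and $\varepsilon_{j+1}\le C\varepsilon_j+O(a+\eta)$.

(iii) With $d_t=y_t-\widehat y_{t-1}$, we have $\|\widehat y_t\|^2-\|\widehat y_{t-1}\|^2=2a\langle\widehat y_{t-1},d_t\rangle+a^2\|d_t\|^2$. Summing gives $\frac1T\sum_t\langle\widehat y_{t-1},d_t\rangle\ge-O(a)$. Substitute $y_t=\widehat y_{t-1}+d_t$ on the right of each claim. ∎

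## D Proofs of the Main Results

### D.1 Proof of Theorem 1 and Corollary 1

Put $\zeta_t=\nabla f(W_{t-1}+P_t)-\nabla f(W_{t-1}+Q_{t-1})$. Replacing $W_{t-1}$ by $W_{t-2}$ changes $\zeta_t$ by $O(\eta)$. Lemma 2, applied conditionally on $\mathcal F_{t-2}$, then gives $\operatorname{av}\|\zeta_t\|^2\le C\delta$. This is (a).

**Ascent.** Let $\Delta_t=Q_t-Q_{t-1}$. By (2),
$$X_t-\zeta_t=\nabla f(W_{t-1}+Q_{t-1})-\gamma'N_{t-1}.$$
By Lemma 1, $\psi^*$ is $1/\kappa$-strongly convex. It is smooth at $Q_t$, with
$$\nabla\psi^*(Q_t)=X_t,\qquad \nabla^2\psi^*(Q_t)=\Psi_t^{-1},\qquad\text{where }\Psi_t=\nabla^2\psi(X_t).$$
Using $\mathcal H\succeq-\frac12I$ and $\kappa^2\le16/7$, we obtain
$$\begin{aligned}\Phi_t(Q_t)-\Phi_t(Q_{t-1})&\ge\langle X_t-\zeta_t,\Delta_t\rangle-\tfrac14\|\Delta_t\|^2-\langle X_t,\Delta_t\rangle+\tfrac1{2\kappa}\|\Delta_t\|^2\\&\ge c\|\Delta_t\|^2-C\|\zeta_t\|^2.\end{aligned}\tag{6}$$

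**Drift of the objective.** On the unit spectral ball,
$$\sup|\Phi_{t+1}-\Phi_t|\le\lambda m\eta+\sqrt m\,\|N_t-N_{t-1}\|,$$
which is negligible. The left sides of (6) sum to at most $2\sup|\Phi_1|+2\sum_t\sup|\Phi_{t+1}-\Phi_t|$, whose expectation is $o(T)$. Hence $\operatorname{av}\|\Delta_t\|^2\le C\delta$.

Now $\nabla\Phi_t(Q_t)=\nabla f(W_{t-1}+Q_t)-\gamma'N_{t-1}-X_t$ has norm at most $\lambda\|\Delta_t\|+\|\zeta_t\|$. This proves (b). Moreover, $X_{t+1}-X_t=\nabla\Phi_t(Q_t)+\zeta_{t+1}+O(a+\eta)$ in $L^2$, so
$$\operatorname{av}\|X_{t+1}-X_t\|^2\le C\delta.\tag{7}$$

**Closing arguments.** The condition in (c) reads
$$\mathcal H(W_{t-1}+Q_t)\preceq(1+\epsilon)\Psi_t^{-1}.\tag{8}$$
Its failure is an $\mathcal F_{t-1}$-measurable event. On this event, $J(X_t)$, formed at $W=W_{t-1}$, has spectral radius above $1+\epsilon$.

Take $K=\lceil\log n/\epsilon\rceil$, so that $(1+\epsilon)^K\ge\sqrt n$. If $K\delta^{1/4}>c_1$, then (c) is trivial. Otherwise, apply Lemma 3 with $X^\circ=X_t$, followed by Lemma 4(ii). The frequency of failure is at most four times the frequency of
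$$\sum_{j=0}^{K-1}\|X_{t+j+1}-X_{t+j}\|>\frac{c_1}{2K}.$$
By (7) and Chebyshev's inequality, this is at most $CK^4\delta$. This proves (c).

For Corollary 1, let $\ell=\lambda_{\max}(\mathcal H(W_{t-1}+Q_t))\le\lambda$. Lemma 1 gives $\Psi_t\succeq(1/\tau-C\|X_t\|)I$. If $\ell>0$, then (8) yields $\ell(1/\tau-C\|X_t\|)\le1+\epsilon$. In every case, $\ell\le(1+\epsilon)\tau+C\|X_t\|$. Finally, $\|\mathcal H(W_{t-1}+Q_t)-\mathcal H(W_{t-1})\|\le\lambda\kappa\|X_t\|$. ∎

### D.2 Proof of Theorem 2

On the event in the statement, $J(0)=\mathcal H(W_{t-1})/\tau$ has spectral radius $\mu\ge(1+\epsilon)e^{\mathbb E\log s}$.

The variable $\log s$ has finite variance. Take $K'=\lceil CK\rceil$ with $C$ large. By Chebyshev's inequality, with probability at least $1/2$ and independently of $\mathcal F_{t-1}$,
$$\sum_{j=1}^{K'}\log s_{t+j}\le K'(\mathbb E\log s+\epsilon/4).$$
In that case, $\prod_j(\mu/s_{t+j})\ge e^{K'\epsilon/4}\ge\sqrt n$.

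We may assume $K'\delta^{1/4}\le c_1$, since otherwise the bound is trivial. Condition on $\mathcal F_{t-1}$ and the scales, and apply Lemma 3 with $X^\circ=0$. By Lemma 4(ii) and $s\ge1$, the frequency in question is at most
$$8\sum_{j=0}^{K'}\operatorname{av}\mathbf 1\Big\{\|X_{t+j}\|>\frac{c_1}{2K'}\Big\}\le CK^2\operatorname{av}\|X_t\|.$$

For the last claim, put $g_t=\nabla f(W_{t-1}+P_t)$. Then $X_t=g_t-\gamma'\widehat g_{t-1}-\gamma'\widehat\xi_{t-1}$, and $\sum_t\|\widehat g_t\|\le\sum_t\|g_t\|$. ∎

### D.3 Proof of Theorem 3 and Corollary 2

For FP-SOMA, $X_t=h_t-\widehat h_{t-1}-\widehat\xi_{t-1}$ is negligible. This proves (c).

For SOMA, put $d_t=b_t-\widehat b_{t-1}$. By Lemma 4(i), $X_t-d_t$ is negligible. We claim that
$$b_{t+1}=\nabla f\big(W_{t-1}+\nabla\psi(d_t/s_t)\big)-\nabla f(W_{t-1})+e_t,\qquad\operatorname{av}\|e_t\|^2\le C\delta.\tag{9}$$
Indeed, replacing $W_t$ by $W_{t-1}$ costs $O(\eta)$. Lemma 2 then replaces $P_{t+1}$ by $\nabla\psi(X_t/s_t)$. Finally, replacing $X_t$ by $d_t$ causes an error that is negligible and bounded, so its mean square has long-run average zero.

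**Part (a).** Let $\omega$ equal $1$ below $1-\epsilon$, equal $0$ above $1-\epsilon/2$, and be linear in between. Put $\omega_t=\omega(\vartheta_t)$ and $y_t=\omega_tb_t$. Since $|\omega_{t+1}-\omega_t|=O(\eta)$,
$$\omega_t\widehat b_t=\widehat y_t+O(\eta/a),\qquad\omega_td_t=y_t-\widehat y_{t-1}+O(\eta/a).$$
Given $\mathcal F_{t-1}$, the gradient difference in (9) has second moment at most $\vartheta_t^2\|d_t\|^2$. Multiply (9) by $\omega_t$ and use Lemma 4(iii). The finite number $B=(\operatorname{av}\|y_t\|^2)^{1/2}$ then satisfies
$$B\le(1-\epsilon/2)B+C\sqrt\delta.$$
Since $N_t-h_t-\widehat b_t$ is negligible, we conclude that
$$\operatorname{av}[\omega_t\|X_t\|]+\operatorname{av}[\omega_t\|N_t-h_t\|]\le2B\le C\sqrt\delta/\epsilon.\tag{10}$$

**Part (b).** Now $b_t$ is supported on the first row, and $\|b_t\|\le\lambda$. By Lemma 1(iii), equation (9) becomes
$$b_{t+1}=c_tH(b_t-\widehat b_{t-1})+e_t,\qquad0\le c_t\|H\|\le A_t:=\frac{\|H\|}{\tau s_t}.$$
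The variable $A_t$ is bounded and independent of $\mathcal F_{t-1}$. The hypothesis $\|H\|<\Lambda$ says that $\mathbb E\log A_t<0$. Hence $\mathbb EA_t^\nu<1$ for some $\nu\in(0,1]$.

In an eigenbasis of $H$, put $z_t=\sum_i(b_t^i\,\widehat b_{t-1}^{\,i})_+\le\lambda^2$. Multiply coordinate $i$ of the recursion by $\widehat b_{t-1}^{\,i}$. Since $H\succeq0$, the term containing $(\widehat b_{t-1}^{\,i})^2$ is nonpositive. Using also $\|\widehat b_t-\widehat b_{t-1}\|\le2a\lambda$, we get
$$z_{t+1}\le A_tz_t+\lambda\|e_t\|+2a\lambda^2.$$
Taking $\nu$-th powers and averaging gives $\operatorname{av}z_t\le C\operatorname{av}z_t^\nu\le C\delta^{\nu/2}$. By Lemma 4(iii), $\operatorname{av}\|\widehat b_{t-1}\|^2\le C\delta^{\nu/2}$.

Apply the same argument to
$$\|b_{t+1}\|\le A_t\|b_t\|+\lambda\|\widehat b_{t-1}\|+\|e_t\|.$$
It gives $\operatorname{av}\|b_t\|\le C\delta^{\nu^2/4}$. Since $X_t-d_t$ is negligible, (b) follows.

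**Corollary 2.** For SOMA, Corollary 1 gives $\|X_t\|\ge c\epsilon$ outside iterations of frequency at most $1/2$. Since $b_t=\mathcal HP_t$, Lemma 4(iii) gives
$$c\epsilon^2\le\operatorname{av}\|d_t\|^2\le\operatorname{av}\|\mathcal HP_t\|^2\le\lambda\operatorname{av}\langle P_t,\mathcal HP_t\rangle.$$
For FP-SOMA, (c) and (5) show that $P_t-\mathsf O(Z_t)$ is negligible. It is also bounded, and $\mathsf O(Z)$ has covariance $I/n$ by symmetry. ∎

### D.4 Proof of Theorem 4

All iterates and their perturbation balls lie in the box. For $\alpha\le1$, Assumption 1 holds with $k=2$ and with $\lambda$ depending only on $A$.

Call a nonnegative sequence $r_t$ *small* if $\operatorname{av}r_t\to0$ as $n\to\infty$. Since $\eta T$ is fixed, Markov's inequality then makes $\eta\sum_tr_t$ less than any prescribed constant, with probability at least $1-\epsilon/3$, once $n$ and then $T$ are large. The symbol $r_t$ may denote different small sequences.

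Write $O_t=\mathsf O(N_t)$. Let $D$ be any matrix supported on the entries $(1,1)$ and $(2,2)$. From $\langle N_t,O_t\rangle=\|N_t\|_*$ and $|(O_t)_{ii}|\le1$, we get
$$D_{ii}(O_t)_{ii}\ge|D_{ii}|-2\|N_t-D\|_*\qquad(i=1,2).\tag{11}$$
Let $y_t=\partial_xf(W_{t-1}+P_t)$. The queried gradient is $\operatorname{diag}(y_t,\ \alpha-y_t^2/(2A))$. If $v_t$ is the moving average of $y_t^2$, then
$$N_t-\widehat\xi_t=\operatorname{diag}\big(\widehat y_t,\ \alpha(1-\beta^t)-v_t/(2A)\big).\tag{12}$$

**SOMA descends to the edge.** For large $n$, Corollary 1 with tolerance $\epsilon/16$ gives
$$A/u_{j-1}\le1+\epsilon/8+C\|X_j\|+r_j,$$
where $r_j$ covers the exceptional iterations. Since $y_j$ is bounded,
$$\|X_j\|\le C(|y_j|+\sqrt{v_{j-1}}+\alpha)+\|\widehat\xi_{j-1}\|.$$
Average over the last $\lfloor1/a\rfloor$ indices $j\le t$. On this window, $v_{j-1}\le4v_t$, $a\sum_jy_j^2\le4v_t$, and $u$ changes by at most $\eta/a$. The first window has frequency zero and can be absorbed in $r_t$. Hence
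$$A/u_{t-1}\le1+\epsilon/8+C(\sqrt{v_t}+\alpha)+r_t.$$

Choose $\alpha_0\le1$ so that $C(\sqrt{4A\alpha_0}+\alpha_0)\le\epsilon/8$, and put $u^-=A/(1+\epsilon/2)$. If $u_{t-1}\le u^-$ and $r_t\le\epsilon/8$, then $v_t\ge4A\alpha$. The second entry of (12) is then at most $-\alpha$. By (11), there is a small sequence $r_t$ such that
$$u_t-u_{t-1}\ge\eta(1-r_t)\quad\text{whenever }u_{t-1}\le u^-.$$
Since $u_0+\eta T>u^-$, it follows that $u_T\ge u^--\eta-\eta\sum_tr_t$. This gives $A/u_T\le1+\epsilon$.

**SOMA stays near the valley floor.** Suppose $x_{t-1}\ge2$. Then $y_j\ge1/4$ during the last $\lfloor1/(2\eta)\rfloor$ steps. Since $a/\eta\to\infty$, we have $\widehat y_t\ge1/5$ for large $T$. By (11) and (12), $x_t-x_{t-1}\le10\eta\|\widehat\xi_t\|_*$. The case $x_{t-1}\le-2$ is symmetric. Therefore $\max_t|x_t|\le3$ with probability tending to one, and we work on this event.

**SOMA stops at the edge.** Put $u^+=A/(1-\epsilon/2)>u_0$, and suppose $u_{t-1}\ge u^+$. The Hessian norm at $(x,u)$ is $\frac Au(1+x^2/u^2)$. Since $A\ge20/\epsilon$, for large $n$ we have
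$$\vartheta_t\le\kappa\Big(1-\frac\epsilon2\Big)\frac A{A-1}\Big(1+\frac{16}{(A-1)^2}\Big)\le1-\frac\epsilon4.$$
By (10), at these times $2\|N_t-h_t\|_*\le r_t$ for a small sequence $r_t$. Apply (11) with $D=h_t$.

- If $|x_{t-1}|\le\sqrt\alpha$, then $(h_t)_{22}\ge\alpha/2$, so $u$ decreases by at least $\eta(1-2r_t/\alpha)$.
- Otherwise, $(h_t)_{11}$ has the sign of $x_{t-1}$ and magnitude at least $\alpha/2$, so $|x|$ decreases by at least the same amount.

In both cases, the other coordinate moves by at most $\eta$. So $u+|x|$ increases by at most $2\eta r_t/\alpha$. Counting from the last visit below $u^+$, we get
$$u_T\le u^++\eta+3+\frac{2\eta}\alpha\sum_tr_t\le u^++4.$$
Hence $A/u_T\ge1-\epsilon/2-4/A\ge1-\epsilon$.

**FP-SOMA sharpens.** As in Section D.3, $P_t-\mathsf O(Z_t)$ is negligible. The loss depends on only two entries, so $\operatorname{av}\|b_t\|\le Cn^{-1/2}$. Thus $r_t=2\|N_t-h_t\|_*$ is small.

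Inequality (11) with $D=h_t$ gives $x_{t-1}(O_t)_{11}\ge-2r_t$, and so
$$\max_tx_t^2\le4\eta\sum_tr_t+\eta^2T.$$
When the right side is small enough, $(h_t)_{22}\ge\alpha/2$ throughout the run. A final application of (11) gives
$$u_T\le u_0-\eta T+\frac{2\eta}\alpha\sum_tr_t=2+\frac{2\eta}\alpha\sum_tr_t.$$
This yields $A/u_T\ge A/2-\epsilon$. ∎
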